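# Sharp efficiency limits of stochastic approximation algorithms for fast-growing streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the mini-batches of a data stream may grow before the Cramér–Rao bound becomes unattainable. The dimension $d$ is fixed, and every algorithm that evaluates one averaged gradient per mini-batch is allowed. Let $N_t$ be the number of data after $t$ mini-batches, and suppose that it grows regularly. We show i) that the bound is attainable in quadratic mean if and only if $\log N_t=o(t^2)$, and that beyond the order $t^2$ even the rate $1/N_t$ is lost, ii) that for $N_t=e^{\alpha t^2}$ the best asymptotic variance in the Robbins–Monro problem is exactly $e^{2d\alpha}$ times the bound, while in optimization the generalized variance is inflated by exactly $e^{(d+1)\alpha}$ per coordinate, and iii) that efficiency in distribution has a different threshold, namely $\log\log N_t=o(t)$. The upper bounds hold for nonlinear problems with four noise moments. The lower bounds hold for almost every linear problem with Gaussian noise.

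## 1. Introduction

Many learning systems receive their data in blocks. Each block is used once, to compute an averaged gradient, and an estimate must be available after every block. Larger blocks mean fewer updates for the same amount of data. One would therefore like to know how large they can be without loss of statistical accuracy.

The benchmark is the Cramér–Rao bound, which the Robbins–Monro algorithm [14] attains after Polyak–Ruppert averaging [12, 15]. Building on Bach and Moulines [1], Godichon-Baggioni, Werge and Wintenberger [6] showed that averaging still attains it with mini-batches of size $\lceil C_\rho t^\rho\rceil$, $|\rho|<1$. The first question they leave open is that of mini-batches of arbitrary size. Much faster schedules are standard in sampled Newton methods, where superlinear convergence calls for supergeometric samples [2, 3, 11].

**Contributions.** We study this question for all algorithms at once. Efficiency turns out to survive far beyond geometric growth, even when the latest mini-batch contains almost all the data. It ends at $N_t=e^{\alpha t^2}$, where we compute the exact loss. The obstruction is that the Jacobian must be learned ever more precisely, and that every gain in this precision is paid for in the variance of the current estimate. We also show that an algorithm can pay at rare random times. This preserves the efficient central limit theorem, though not the quadratic mean error, until the growth becomes doubly exponential.

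**Organization.** Section 2 sets up the problem, and Section 3 defines the algorithms. Section 4 states the results, and Section 5 applies them to explicit schedules. Section 6 lists what remains open. Proofs are in Appendix A, and auxiliary facts in Appendix B.

## 2. Problem formulation

We look for the solution $\theta^*$ of
$$G(\theta):=\mathbb E[g(\theta)]=0,$$
where $g$ is a random vector field, and $\theta^*$ is interior to a known compact convex set $\Theta\subset\mathbb R^d$. This is the *Robbins–Monro problem*. The *optimization problem* is the special case $g=\nabla f$, $G=\nabla F$.

**Assumption 1** ($\mu$-quasi-strong monotonicity). $G(\theta^*)=0$, and there is $\mu>0$ such that $\langle G(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$ on $\Theta$.

**Assumption 2** (Lipschitz Jacobian at $\theta^*$). $G$ is continuously differentiable, and $\|\nabla G(\theta)-H\|\le C'_\nabla\|\theta-\theta^*\|$ on $\Theta$, where $H=\nabla G(\theta^*)$.

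Assumption 1 holds when $F$ is quasi-strongly convex, and it implies $\|H^{-1}\|\le1/\mu$. In optimization, $H$ is the Hessian and is symmetric.

**Streaming framework and notation.** A *schedule* is a deterministic sequence of positive integers $(n_t)$, and $N_t=n_1+\dots+n_t$. Let $(g_{t,i})$ be independent copies of $g$. At time $t$, one observes
$$Y_t=\frac1{n_t}\sum_{i=1}^{n_t}g_{t,i}(\theta_{t-1}).$$
A *streaming algorithm* then chooses an estimate $\hat\theta_t$ and the next evaluation point $\theta_t\in\Theta$. These are arbitrary measurable functions of $Y_1,\dots,Y_t$ and an independent random seed, which together generate the $\sigma$-field $\mathcal F_t$. The algorithm may depend on the schedule. Its memory and computing time are unrestricted.

With $q_t=N_t/N_{t-1}$, we measure growth by two indices,
$$\kappa_t=\frac{(\log q_t)^2}{2\log N_t},\qquad \eta_t=\frac{\log q_t}{\log N_t}.$$
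Write $\underline\kappa=\liminf\kappa_t$ and $\bar\kappa=\limsup\kappa_t$. The schedule is *regular* if $\kappa_t\to\kappa\in[0,\infty]$ and $\eta_t\to\eta\in[0,1]$. In that case $t^{-2}\log N_t\to\kappa/2$, and $\eta=0$ exactly when $\log\log N_t=o(t)$.

We denote by $\mathcal P_\Theta$ the projection onto $\Theta$. The canonical basis $\mathbf e_1,\dots,\mathbf e_d$ is extended by $\mathbf e_{k+d}=\mathbf e_k$. The inverse of a singular matrix is set to zero.

## 3. Stochastic streaming secant algorithms

**Epochs.** Put $t_0=0$, $M_0=0$, and let $t_1$ be the first time at which $N_t\ge8$. Define recursively
$$M_k=N_{t_k},\qquad L_k=\log M_k,\qquad t_{k+1}=\min\{t:N_t\ge M_kL_k\}.$$
Epoch $k$ consists of the times $t_{k-1}<t\le t_k$ and contains $m_k=M_k-M_{k-1}$ data. Let $Q_k=M_k/M_{k-1}$ for $k\ge2$. For fast schedules, an epoch is a single mini-batch.

All mini-batches of epoch $k$ are evaluated at one point $x_k$, and $y_k$ is the mean of these $m_k$ evaluations. The algorithms maintain a center $c_k$ and a matrix $A_k$, starting from any $c_0\in\Theta$ and $A_0=I$. Both stay unchanged unless an update is specified. The basic update is
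$$c_k=\mathcal P_\Theta\big(x_k-A_k^{-1}y_k\big).\tag{1}$$

**Two routines.** A *Newton round* from $c$, begun at epoch $j$, ends at epoch $k=j+d$. With $h=M_j^{-0.23}$, it evaluates at $\mathcal P_\Theta(c+h\mathbf e_1),\dots,\mathcal P_\Theta(c+h\mathbf e_d)$ and finally at $x_k=c$. It sets $A_k\mathbf e_i=(y_{j+i-1}-y_k)/h$ for $1\le i\le d$, and applies (1).

A *restart* begun at epoch $\tau$ uses $\nu=\lceil2\log L_\tau\rceil$. It first makes $\nu$ gradient steps, $x_k=c_{k-1}$ and $c_k=\mathcal P_\Theta(x_k-\nu^{-1/2}y_k)$. It then makes $\nu$ Newton rounds, each from the current center.

**Probing streaming secant (PSS).** Suppose $\bar\kappa<\infty$, and set, for $k\ge2$,
$$\beta_k=\sup_{j\ge k}\frac{\log(Q_jL_j^8)}{\sqrt{2L_j}},\qquad J_k=\max_{2\le j\le k}e^{\beta_j\sqrt{2L_j}},\qquad r_k=\sqrt{J_k/m_k}.$$

> **Algorithm 1 (PSS).** Begin with a restart. Every epoch $k$ outside a restart is a *probing epoch*:
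>
> 1. Evaluate at $x_k=\mathcal P_\Theta(c_{k-1}+r_k\mathbf e_k)$.
> 2. If epochs $k-d,\dots,k$ are all probing epochs, let $A_k$ be the matrix with columns $y_j-y_{j+1}$ times the inverse of the matrix with columns $x_j-x_{j+1}$, $k-d\le j<k$.
> 3. Apply (1).
> 4. Test whether $\|y_k\|\le M_k^{-2/5}$ and $\|c_k-c_{k-1}\|\le r_k/L_k$. If the test fails, begin a restart at epoch $k+1$.

The reported estimate is obtained by averaging. Let $t$ lie in epoch $k$, and put $w=(d+2)\lceil2\log L_k\rceil$. Let $(\bar x_t,\bar y_t)$ be the average of $(\theta_{s-1},Y_s)$ over $t_{k-2}<s\le t$, with weights $n_s$. Put $\ell=k$ if $N_t^2>M_{k-1}M_k$, and $\ell=k-1$ otherwise. With sums over $\ell-w\le j<\ell$, define
$$D=\sum_jJ_j\mathbf e_j\mathbf e_j^\top,\quad \mathsf X=\sum_j\frac{J_j}{r_j}(x_j-x_{j+1})\mathbf e_j^\top D^{-1},\quad \mathsf Y=\sum_j\frac{J_j}{r_j}(y_j-y_{j+1})\mathbf e_j^\top D^{-1}.$$
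Here $y_k$ uses only the data received by time $t$. The averaged secant matrix is $\bar A_t=\mathsf Y\mathsf X^{-1}$, and
$$\textbf{(APSS)}\qquad \hat\theta_t=\mathcal P_{\Theta_k}\big(\bar x_t-\bar A_t^{-1}\bar y_t\big).\tag{2}$$
The set $\Theta_k$ consists of the points of $\Theta$ within distance $M_k^{-1/3}$ of $x_{j^*}$, where $j^*$ minimizes $\|y_j\|$ over $k-5w\le j<k$. At the finitely many times where this is undefined, put $\hat\theta_t=\theta_t$.

**Randomized streaming chord (RSC).** The second algorithm does not probe. Divide the epochs into stages $\{k:1.1^i\le L_k<1.1^{i+1}\}$, and mark one epoch uniformly at random in each nonempty stage.

> **Algorithm 2 (RSC).** Begin with a restart. Whenever no routine is in progress:
>
> 1. If the next epoch is marked, make a Newton round from the current center. Otherwise make a *chord epoch*: evaluate at $x_k=c_{k-1}$ and apply (1).
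> 2. With $k$ the last epoch used, test whether $\|y_k\|\le M_k^{-2/5}$. If the test fails, begin a restart.

For $t$ in epoch $k$, RSC reports $\hat\theta_t=\mathcal P_\Theta(\bar x_t-A_{k-1}^{-1}\bar y_t)$. Both algorithms need only $\Theta$ and the schedule.

## 4. Convergence analysis

**Assumption 3** (expected smoothness and noise). On $\Theta$, $\mathbb E\|g(\theta)-g(\theta^*)\|^4\le C_f^4\|\theta-\theta^*\|^4$. Moreover, $\mathbb E\|g(\theta^*)\|^4<\infty$, and $\Sigma=\mathbb E[g(\theta^*)g(\theta^*)^\top]$ is positive definite.

These are the moment conditions used for averaging in [6]. The Cramér–Rao covariance is $V=H^{-1}\Sigma H^{-\top}$, with trace $\Lambda$. We compare it with
$$\mathcal V_t=N_t\,\mathbb E\big[(\hat\theta_t-\theta^*)(\hat\theta_t-\theta^*)^\top\big],\qquad \hat\delta_t=\mathbb E\|\hat\theta_t-\theta^*\|^2 .$$

### 4.1. Efficiency in quadratic mean

**Theorem 1 (APSS).** *Suppose Assumptions 1–3 hold. For every schedule with $\bar\kappa<\infty$, the estimate (2) satisfies*
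$$\mathcal V_t\preceq\big(e^{d\bar\kappa}+o(1)\big)V.$$

**Sketch of proof.** The probe $r_k\mathbf e_k$ is larger than the error of the center, so the evaluation points are nearly deterministic relative to $\theta^*$. Epoch $j$ contributes information $J_j$ about one column of $H$. Removing the latest probe from the estimate adds the relative variance $J_\ell/(J_{\ell-d}+J_{\ell-2d}+\cdots)$. Since $J_k$ grows by a factor of at most $e^{\bar\kappa}+o(1)$ per epoch, this is at most $e^{d\bar\kappa}-1+o(1)$.

For the converse, fix $\Sigma\succ0$ and consider the *Gaussian linear problems*
$$g(\theta)=H(\theta-\theta^*)+\Sigma^{1/2}Z,\qquad Z\sim\mathcal N(0,I),\quad H+H^\top\succ0,\quad\theta^*\in\operatorname{int}\Theta .\tag{3}$$
They satisfy Assumptions 1–3. Those with symmetric $H$ are optimization problems, which we call *Gaussian quadratic problems*. In each of the two families, "almost every" refers to Lebesgue measure on its parameters $(H,\theta^*)$.

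**Theorem 2 (all algorithms).** *Fix any schedule and any streaming algorithm, which may know $\Sigma$.*

*(i) For almost every Gaussian linear problem, $\ \limsup_tN_t\hat\delta_t\ge e^{d\underline\kappa}\Lambda$.*

*(ii) For almost every Gaussian quadratic problem,*
$$\limsup_tN_t\hat\delta_t\ \ge\ e^{\underline\kappa}\big(\Lambda-\lambda_{\min}(V)\big)+e^{d\underline\kappa}\lambda_{\min}(V)\ \ge\ e^{\underline\kappa}\Lambda .$$
*Both bounds are $+\infty$ if $\underline\kappa=\infty$. They also hold if evaluation points may be chosen anywhere in $\mathbb R^d$.*

**Sketch of proof.** Mini-batch $t$ is evaluated at a point that misses $\theta^*$ by at least the order $N_{t-1}^{-1/2}$, in an unpredictable direction. Correcting it to accuracy $N_t^{-1/2}$ requires information $q_t$ about $H$ in every direction. The determinant of the design matrix must therefore reach about $q_t^d$. In case (i), the factor by which a mini-batch multiplies this determinant is asymptotically at most the factor by which it inflates the variance. Hence the first $t$ inflation factors have a product of about $q_t^d\approx e^{d\kappa t}$ or more.

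**Corollary 1 (regular schedules).** *Suppose $\kappa_t\to\kappa\in[0,\infty]$. For the Robbins–Monro problem and for optimization alike, under Assumptions 1–3:*

*(a) some algorithm has $\limsup N_t\hat\delta_t\le\Lambda$ on every problem if and only if $\kappa=0$;*

*(b) some algorithm has $\hat\delta_t=O(1/N_t)$ on every problem if and only if $\kappa<\infty$.*

*For the Robbins–Monro problem, the smallest value of $\limsup N_t\hat\delta_t/\Lambda$ that can be guaranteed is $e^{d\kappa}$.*

**The source of the loss.** If $H$ were known in (3), the estimate $N_t^{-1}\sum_{s\le t}n_s(\theta_{s-1}-H^{-1}Y_s)$ would have $\mathcal V_t=V$ for every schedule. The factor $e^{d\kappa}$ is thus entirely the cost of not knowing $H$. In classical stochastic approximation this cost vanishes to first order.

**Related work.** Efficiency with constant or polynomially growing mini-batches is proved in [6] for averaging, and in [4, 5] for streaming Newton methods. Shen and Li [16] find the minimax limits of batching and averaging when the SGD update is held fixed. Pasupathy, Glynn, Ghosh and Hashemi [11] determine which sampling rates preserve the Monte Carlo rate for a recursion with a given deterministic order of convergence. Theorem 2 limits what any recursion can achieve when its Jacobian must be learned from the same evaluations.

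Several ingredients are classical. Estimating the slope along the way goes back to Venter [17], Lai and Robbins [7] and Wei [18], and step 2 of PSS is Wolfe's secant update [19]. The telescoping of determinants is familiar from Lai and Wei [8], and the passage from a Bayes bound to an almost-everywhere bound follows Le Cam [9]. Raginsky and Rakhlin [13] showed that algorithms which are accurate at all times gain information slowly, and Theorem 2 is in that spirit. To our knowledge, the threshold $t^2$ and the factor $e^{d\kappa}$ are new.

### 4.2. The gain from a symmetric Hessian

In optimization, Theorems 1 and 2 match when $d=1$ or $\kappa=0$. Otherwise they determine the best error up to the factor $\Lambda/\lambda_{\min}(V)$, which does not depend on $\kappa$. For the generalized variance, which governs the volume of confidence ellipsoids, the answer is exact in every dimension.

**Theorem 3 (generalized variance).** *Let $\kappa_t\to\kappa<\infty$, and let $\Sigma$ be known. Consider guarantees of the form*
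$$\mathcal V_t\preceq(1+o(1))\,H^{-1}\Gamma_tH^{-1},\tag{4}$$
*where $(\Gamma_t)$ is a bounded deterministic sequence of positive definite matrices that does not depend on $(H,\theta^*)$.*

*(i) A symmetrized APSS satisfies (4) on every optimization problem obeying Assumptions 1–3, with $\det\Gamma_t=e^{\kappa d(d+1)/2}\det\Sigma$.*

*(ii) If an algorithm satisfies (4) on a set of Gaussian quadratic problems of positive measure, then $\limsup\det\Gamma_t\ge e^{\kappa d(d+1)/2}\det\Sigma$.*

**One factor per unknown entry.** In the Robbins–Monro problem, the determinant of $V$ is multiplied by $e^{\kappa d^2}$. In both settings, then, each free entry of $H$ costs one factor $e^\kappa$.

### 4.3. Efficiency in distribution

**Theorem 4 (RSC and its converse).**

*(i) Suppose Assumptions 1–3 hold and $\eta_t\to0$. Then RSC satisfies $\sqrt{N_t}(\hat\theta_t-\theta^*)\to\mathcal N(0,V)$ in distribution.*

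*(ii) Suppose $\liminf\eta_t>0$. For every streaming algorithm, $\sqrt{N_t}(\hat\theta_t-\theta^*)$ fails to be tight on almost every Gaussian linear problem and on almost every Gaussian quadratic problem.*

**Two notions of efficiency.** RSC learns $H$ during rare rounds in which its estimate is poor. A given time is unlikely to fall in such a round, so the limit law is unaffected. By Theorem 2, no such device can rescue the quadratic mean error.

## 5. Examples

The table applies the results to the Robbins–Monro problem. Sizes are rounded up to integers.

| Mini-batch size $n_t$ | $\kappa$ | Best $\limsup N_t\hat\delta_t/\Lambda$ | Efficient limit law attainable |
|---|---|---|---|
| $t^\rho$ for any $\rho$; $\ e^{\alpha t}$; $\ t!$; $\ e^{t^\gamma}$ with $\gamma<2$ | $0$ | $1$ | yes |
| $e^{\alpha t^2}$ with $\alpha>0$ | $2\alpha$ | $e^{2d\alpha}$ | yes |
| $e^{t^\gamma}$ with $\gamma>2$; $\ \exp(e^{\sqrt t})$ | $\infty$ | $\infty$ | yes |
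| $\exp(\gamma^t)$ with $\gamma>1$ | $\infty$ | $\infty$ | no |

For instance, to minimize a function of one variable with $n_t=2^{t^2}$, the best asymptotic quadratic mean error is exactly four times the Cramér–Rao bound.

## 6. Conclusions

In fixed dimension, regular schedules allow efficiency in quadratic mean exactly when $\log N_t=o(t^2)$, and in distribution exactly when $\log\log N_t=o(t)$. At the first boundary, the loss is an explicit function of the growth rate and of the number of unknown entries of the Jacobian.

**Future perspectives.** The results are asymptotic, and the algorithms use the schedule in advance. Finite-sample bounds with explicit dependence on $d$ would be useful. Two constants remain open. For oscillating schedules, the best Robbins–Monro factor is only located in $[e^{d\underline\kappa},e^{d\bar\kappa}]$. In optimization with $d\ge2$ and $0<\kappa<\infty$, the best trace is only bracketed.

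## Appendix A. Proofs

In Sections A.1 and A.2, the constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds that depend only on the problem and the schedule. An epoch is *late* if its index exceeds a sufficiently large such constant.

### A.1. Epochs and restarts

By construction, $L_{k-1}\le Q_k\le L_{k-1}q_{t_k}$. Hence $m_k\sim M_k$ and $M_k\ge2^k$. Throughout this subsection, assume $\eta_t\to0$, which holds in particular when $\bar\kappa<\infty$. Then $L_{k+1}/L_k\to1$, that is, $M_{k+1}=M_k^{1+o(1)}$.

Let $\xi_k=y_k-G(x_k)$. Call epoch $k$ *quiet* if $\|\xi_k\|\le L_k/\sqrt{m_k}$, and *moderate* if $\|\xi_k\|\le M_k^{-0.46}$. Late quiet epochs are moderate. The fourth moments of $g$ are bounded on $\Theta$, so Proposition 3, applied conditionally on the past, gives
$$\mathbb P(k\text{ is not quiet})\le CM_k^{-1},\qquad \mathbb P(k\text{ is not moderate})\le CM_k^{-1.16}.\tag{5}$$

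For invertible $A$,
$$x-A^{-1}y-\theta^*=A^{-1}\big[(A-H)(x-\theta^*)-\big(y-H(x-\theta^*)\big)\big].\tag{6}$$
By Assumption 2, whenever $\|A_k-H\|\le\mu/2$, the update (1) therefore satisfies
$$\|c_k-\theta^*\|\le C\big(\|A_k-H\|\,\|x_k-\theta^*\|+\|x_k-\theta^*\|^2+\|\xi_k\|\big).\tag{7}$$
We also have $\mu\|x-\theta^*\|\le\|G(x)\|\le C\|x-\theta^*\|$ on $\Theta$. So, for a late moderate epoch,
$$\|y_k\|\le M_k^{-2/5}\quad\Longrightarrow\quad\|x_k-\theta^*\|\le CM_k^{-2/5}\ \text{ and }\ x_k\in\operatorname{int}\Theta.\tag{8}$$
Call the center $c_k$ *accurate* if $\|c_k-\theta^*\|\le L_k^2/\sqrt{M_k}$.

**Lemma 1.** *Consider a routine whose epochs are all late and moderate, and let $k$ be its last epoch.*

*(a) If it is a Newton round with $\|x_k-\theta^*\|\le M_k^{-1/3}$, then $\|A_k-H\|\le M_k^{-1/5}$. If epoch $k$ is also quiet, then $c_k$ is accurate.*

*(b) If it is a restart, then $\|x_k-\theta^*\|\le M_k^{-0.45}$. In particular, (a) applies to its last round.*

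*Proof.* Consider a round with step $h$, from a point at a sufficiently small distance $\epsilon$ from $\theta^*$. Its evaluation points are unaffected by projection, and each noise term is at most $h^2$. Assumption 2 gives
$$\|A_k-H\|\le C(\epsilon+h).\tag{9}$$
As $h=M_k^{-0.23+o(1)}$, this and (7) prove (a). They also bound the new distance by $C_1\max(\epsilon^2,h^2)$, for some constant $C_1\ge1$.

For (b), the map $x\mapsto x-\nu^{-1/2}G(x)$ multiplies the distance to $\theta^*$ by at most $1-\mu\nu^{-1/2}/2$ when $\nu$ is large. The gradient steps thus end at a distance
$$\epsilon_0\le Ce^{-\mu\sqrt\nu/2}+CM_\tau^{-0.46}=o(1).$$
Let $\epsilon_i$ be the distance after round $i$, let $h_i$ be the step of that round, and put $u_i=C_1\epsilon_i$. Then $u_i\le\max(u_{i-1}^2,C_1^2h_i^2)$. Since $h_i=h_{i-1}^{1+o(1)}$, we have $C_1h_{i-1}^2\le h_i$. By induction,
$$u_i\le\max\big(u_0^{2^i},\,C_1^2h_i^2\big).$$
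In particular, the distances remain small enough for (9).

The restart lasts $(d+2)\nu$ epochs, so $L_k=L_\tau e^{o(\nu)}=L_\tau^{1+o(1)}$. On the other hand, $2^\nu\ge L_\tau^{1.38}$. Hence $u_0^{2^{\nu-1}}\le M_k^{-1}$, and $\|x_k-\theta^*\|=\epsilon_{\nu-1}\le M_k^{-0.46+o(1)}$. ∎

### A.2. Proofs for Section 4.1: the upper bound

Assume $\bar\kappa<\infty$, and put $a=e^{\bar\kappa}$.

**Lemma 2.** *The sequence $(J_k)$ is nondecreasing, $Q_kL_k^8\le J_k\le M_k^{o(1)}$, and $\limsup J_k/J_{k-1}\le a$. Consequently,*
$$r_k=M_k^{-1/2+o(1)},\qquad r_k\ge\frac{L_k^4}{\sqrt{M_{k-1}}},\qquad \frac{r_{k+1}}{r_k}\le\frac{C}{\sqrt{L_k}}.\tag{10}$$
*Moreover, $k-5w\to\infty$, and $M_j=M_k^{1-o(1)}$ uniformly for $j\in I_k:=[k-5w,k]$.*

*Proof.* From $Q_k\le L_{k-1}q_{t_k}$ we get $\limsup(\log Q_k)/\sqrt{2L_k}\le\sqrt{\bar\kappa}$. So $(\beta_k)$ is finite and nonincreasing, with limit at most $\sqrt{\bar\kappa}$. Next,
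$$\beta_k\sqrt{2L_k}-\beta_{k-1}\sqrt{2L_{k-1}}\le\beta_k\frac{\log Q_k}{\sqrt{2L_{k-1}}}\le\bar\kappa+o(1).$$
This proves the claims on $J_k$, and (10) follows from them and $Q_{k+1}\ge L_k$. Finally, $L_k-L_{k-1}=O(\sqrt{L_k})$. Hence $L_k=O(k^2)$, $w=O(\log k)$, and $L_k-L_{k-5w}=O(w\sqrt{L_k})=o(L_k)$. ∎

The next lemma shows that PSS recovers from an arbitrary past.

**Lemma 3.** *Let $k$ be late.*

*(a) If all epochs of $I_k$ are moderate, then $\|x_{j^*}-\theta^*\|\le M_k^{-2/5+o(1)}$.*

*(b) If all epochs of $I_k$ are quiet, then $x_j-\theta^*=r_j\big(\mathbf e_j+O(L_j^{-2})\big)$ for $k-2w\le j\le k$.*

*Proof.* Restarts begun by epoch $k$ last at most $w$ epochs. So there is a probing epoch $j_0\in[k-5w,k-4w]$.

(a) If $j_0$ passes its test, then $\|y_{j_0}\|\le M_{j_0}^{-2/5}$. Otherwise a restart follows, and Lemma 1(b) gives the corresponding bound at its last epoch. Thus $\|y_{j^*}\|\le M_k^{-2/5+o(1)}$, and Assumption 1 gives (a).

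(b) *Secant matrices.* Suppose that $j-d,\dots,j$ are probing epochs in $I_k$ and that $\|y_j\|\le M_j^{-2/5}$. The first $d$ of them passed their tests. By (8), $x_i=c_{i-1}+r_i\mathbf e_i$ in all $d+1$ of them. For $j-d\le i<j$, the tests, (8) and (10) give
$$\frac{x_i-x_{i+1}}{r_i}=\mathbf e_i+O(L_j^{-1/2}),\qquad \frac{y_i-y_{i+1}-H(x_i-x_{i+1})}{r_i}=O\Big(\frac{L_j}{\sqrt{J_j}}\Big).$$
Therefore
$$\|A_j-H\|\le CL_j/\sqrt{J_j}=o(1).\tag{11}$$
Bound (11) also holds in the first $d$ probing epochs after a restart contained in $I_k$, by Lemma 1 and $J_j=M_j^{o(1)}$. In either situation, if $\|y_j\|\le M_j^{-2/5}$, then (7) and (8) yield
$$\|c_j-\theta^*\|\le\frac{CL_j}{\sqrt{J_j}}\|x_j-\theta^*\|+\frac{CL_j}{\sqrt{m_j}}.\tag{12}$$

*Reaching an accurate center.* Suppose that $j_0,\dots,j_0+d$ all pass their tests, and take $j=j_0+d$. Then $\|x_j-\theta^*\|\le2r_j+\|c_j-\theta^*\|$. Since $r_j/\sqrt{J_j}=m_j^{-1/2}$, (12) shows that $c_j$ is accurate. If instead one of these tests fails, the ensuing restart ends with an accurate center, by Lemma 1. Either way, this happens before epoch $k-2w$.

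*Keeping it.* From then on, argue by induction. If $c_{j-1}$ is accurate, (10) gives $\|c_{j-1}-\theta^*\|\le r_j/L_j^2$. This is the expansion claimed for $x_j$, and it implies $\|y_j\|\le M_j^{-2/5}$. So (12) applies, and $c_j$ is accurate. Then $\|c_j-c_{j-1}\|\le2r_j/L_j^2$, and the test is passed. ∎

*Proof of Theorem 1.* Let $t$ lie in a late epoch $k$, and put $N'=N_t-M_{k-2}\sim N_t$.

*Step 1: exceptional events.* Let $\mathcal M$ be the event that all epochs of $I_k$ are moderate. Let $\mathcal Q\subset\mathcal M$ be the event that they are all quiet and that the centered evaluations received in epoch $k$ by time $t$ have a sum of norm at most $L_k\sqrt{N_t}$. By (5), Proposition 3 and Lemma 2,
$$\mathbb P(\mathcal Q^c)\le M_k^{-1+o(1)},\qquad\mathbb P(\mathcal M^c)\le M_k^{-1.16+o(1)}.$$
The error is always bounded, and on $\mathcal M$ it is at most $2M_k^{-1/3}$ by Lemma 3(a). Since $N_t\le M_k$,
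$$N_t\,\mathbb E\big[\|\hat\theta_t-\theta^*\|^2\mathbf 1_{\mathcal Q^c}\big]\le4M_k^{1/3}\,\mathbb P(\mathcal Q^c)+CM_k\,\mathbb P(\mathcal M^c)\to0 .$$
From now on we work on $\mathcal Q$, and write $\|\cdot\|_{\mathcal Q}=\mathbb E[\|\cdot\|^2\mathbf 1_{\mathcal Q}]^{1/2}$.

*Step 2: linearization.* For $\ell-w\le j\le\ell$, let $m_j'$ be the number of data of epoch $j$ received by time $t$. Then $m'_j=m_j$, except when $j=\ell=k$. In that case $m_k'\sim N_t$ and $m_k'\ge(\sqrt{Q_k}-1)M_{k-1}$. In all cases,
$$m_j/m'_{j+1}\le CL_k^{-1/2}\qquad(\ell-w\le j<\ell).\tag{13}$$
Let $\zeta_j$ be the sum of the vectors $g_{s,i}(\theta^*)$ over these $m_j'$ data, divided by $\sqrt{m_j'}$. Define $\bar\zeta$ in the same way from the $N'$ data entering $\bar y_t$. All these vectors are centered with covariance $\Sigma$, and the $\zeta_j$ are independent.

Put $\varepsilon_j=y_j-H(x_j-\theta^*)$ and $\bar\varepsilon=\bar y_t-H(\bar x_t-\theta^*)$. By Lemma 3(b), $\mathcal Q$ is contained in the event $\{\|x_j-\theta^*\|\le2r_j\}$, which is determined before epoch $j$. On that event, the Taylor remainder of $G$ is $O(r_j^2)$. The terms $g_{s,i}(x_j)-G(x_j)-g_{s,i}(\theta^*)$ are conditionally independent and centered, with second moment $O(r_j^2)$. Hence
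$$\big\|\varepsilon_j-\zeta_j/\sqrt{m'_j}\big\|_{\mathcal Q}+\big\|\bar\varepsilon-\bar\zeta/\sqrt{N'}\big\|_{\mathcal Q}\le M_k^{-1+o(1)}.\tag{14}$$

*Step 3: the averaged matrix.* Put $\lambda_i=\mathbf e_i^\top D\mathbf e_i$, so that $\lambda_i\ge J_{\ell-d}\ge J_\ell/C$. Column $i$ of $\mathsf X$ is a convex combination of vectors $(x_j-x_{j+1})/r_j=\mathbf e_i+O(L_k^{-1/2})$. Thus $\mathsf X=I+o(1)$. With sums over $\ell-w\le j<\ell$, $j\equiv i\pmod d$,
$$(\mathsf Y-H\mathsf X)\mathbf e_i=\frac1{\lambda_i}\sum_j\sqrt{J_j}\,\sqrt{m_j}\,(\varepsilon_j-\varepsilon_{j+1}),\qquad \frac1{\lambda_i}\sum_j\sqrt{J_j}\le\sqrt{\frac w{\lambda_i}} .$$
On $\mathcal Q$, this column is $O(L_k\sqrt{w/J_\ell})=o(1)$, so $\bar A_t=H+o(1)$. Define
$$\Xi=\sum_{\ell-w\le j<\ell}\sqrt{J_j}\,\zeta_j\mathbf e_j^\top D^{-1}.$$
Its columns are independent, with covariances $\Sigma/\lambda_i$, so $\sqrt{J_\ell}\,\Xi$ is bounded in $L^2$. By (13) and (14),
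$$\sqrt{J_\ell}\,\|\mathsf Y-H\mathsf X-\Xi\|_{\mathcal Q}\le C\sqrt w\,L_k^{-1/4}\to0.$$
Multiplying by $\mathsf X^{-1}$ gives
$$\sqrt{J_\ell}\,\|\bar A_t-H-\Xi\|_{\mathcal Q}\to0.\tag{15}$$

*Step 4: the averaged point.* Let $\omega\le\min(1,m_\ell/N')$ be the weight of epoch $\ell$ in $\bar x_t$. Put $s_t=\omega\sqrt{N'/m_\ell}\le1$. Then
$$\sqrt{N'/J_\ell}\,(\bar x_t-\theta^*)=s_t\mathbf e_\ell+o(1).\tag{16}$$
Indeed, by Lemma 3(b), the other epoch contributes at most $C\sqrt{N_t/M_k}$ if $\ell=k-1$, and at most $C\sqrt{m_{k-1}/N'}$ if $\ell=k$. By the definition of $\ell$, each is $O(Q_k^{-1/4})$.

*Step 5: the covariance.* On $\mathcal Q$, identity (6) shows that the point projected in (2) lies within $M_k^{-1/2+o(1)}$ of $\theta^*$. By Lemma 3(a), the projection is inactive. Combining (6) with (14)–(16),
$$\Big\|\sqrt{N_t}\,H(\hat\theta_t-\theta^*)-\big(s_t\sqrt{J_\ell}\,\Xi\mathbf e_\ell-\bar\zeta\big)\Big\|_{\mathcal Q}\to0 .\tag{17}$$
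If $\ell=k-1$, then $\Xi$ and $\bar\zeta$ are independent. If $\ell=k$, they share only $\zeta_{k-1}$, whose coefficient in $\bar\zeta$ tends to zero. With Step 1, this gives
$$H\mathcal V_tH^\top\preceq\big(1+J_\ell/\lambda_\ell+o(1)\big)\Sigma .$$
Since $w\to\infty$, Lemma 2 and Fatou's lemma give, for $0\le i<d$,
$$\liminf\frac{\lambda_{\ell+i}}{J_\ell}\ge\sum_{j\ge1}a^{i-jd}=\frac{a^i}{a^d-1},\tag{18}$$
which is $+\infty$ if $a=1$. The case $i=0$ completes the proof. ∎

### A.3. Proofs for Section 4.1: the lower bound

The change of variables $\theta\mapsto\Sigma^{1/2}\theta$, $g\mapsto\Sigma^{-1/2}g$ preserves Assumptions 1–3 and the symmetry of $H$. We use it to assume $\Sigma=I$.

Let $\mathbb H$ be the space of all matrices in case (i), and of symmetric matrices in case (ii). Write $G(\theta)=H\theta+b$. Give $\vartheta=(H,b)\in\mathbb H\times\mathbb R^d$ the prior density proportional to $\exp(-\frac12\operatorname{Tr}(HH^\top)-\frac12\|b\|^2)$. An algorithm is a sequence of measurable maps, so it can be run for every $\vartheta$. Under this prior, $(H,\theta^*)=(H,-H^{-1}b)$ has the same null sets as under Lebesgue measure. Below, $\mathbb P$ and $\mathbb E$ refer to the joint law of the parameter and the data, and $\mathbb E_\vartheta$ to a fixed parameter.

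The prior on $b$ acts as one extra observation at the origin. In the lower-bound proofs we therefore replace $N_t$ by $N_t+1$, which changes none of the statements. Put
$$\bar\theta_t=\frac1{N_t}\sum_{s\le t}n_s\theta_{s-1},\qquad S_t=I+\bar\theta_t\bar\theta_t^\top+\sum_{s\le t}n_s(\theta_{s-1}-\bar\theta_t)(\theta_{s-1}-\bar\theta_t)^\top .$$
Both are $\mathcal F_{t-1}$-measurable. The usual update of a weighted scatter matrix reads
$$S_{t+1}=S_t+v_tv_t^\top,\qquad\sqrt{1-1/q_{t+1}}\;v_t=\sqrt{N_t}\,(\bar\theta_{t+1}-\bar\theta_t).\tag{19}$$

Given $\mathcal F_t$, the parameter is Gaussian. Its precision is the following quadratic form in $(E,\beta)\in\mathbb H\times\mathbb R^d$:
$$\operatorname{Tr}(EE^\top)+\|\beta\|^2+\sum_{s\le t}n_s\|E\theta_{s-1}+\beta\|^2=\operatorname{Tr}(ES_tE^\top)+N_t\|E\bar\theta_t+\beta\|^2 .$$
Thus $H$ and $G(\bar\theta_t)$ are conditionally independent, and the latter has covariance $I/N_t$. Define
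$$z_t=\sqrt{N_t}(\bar\theta_t-\hat\theta_t),\qquad R_t=\sqrt{N_t}\,H(\hat\theta_t-\theta^*)=\sqrt{N_t}\,G(\bar\theta_t)-Hz_t .$$
Given $\mathcal F_t$, the vector $R_t$ is Gaussian, with the covariance $K_t=K(S_t,z_t)$ of Proposition 1.

Let $B$ be a Borel set of problems (3) on which $\|H\|$ and $\|H^{-1}\|$ are bounded. We identify it with the event $\{\vartheta\in B\}$. Write $|x|_t^2=x^\top S_t^{-1}x$. Let $p_t$ be an $\mathcal F_{t-1}$-measurable unit eigenvector for $\lambda_{\min}(S_t)$. For $u\ge1$, call time $t$ *$u$-typical* if
$$\sqrt{N_t}\,\|\hat\theta_t-\theta^*\|\le u,\qquad|z_t|_t\le u,\qquad\sqrt{N_{t-1}}\,|\langle p_t,\bar\theta_t-\theta^*\rangle|\ge1/u .$$

**Lemma 4.**

*(a) $\mathbb P(B,\ t\text{ is not }u\text{-typical})\le\mathbb P(B,\ N_t\|\hat\theta_t-\theta^*\|^2>u)+C/\sqrt u$, where $C$ depends only on $B$ and $d$.*

*(b) If $t$ is $u$-typical, then $\lambda_{\min}(S_t)\ge q_t/(4u^4)$.*

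*(c) If $t$ and $t+1$ are $u$-typical, then $S_t+z_tz_t^\top\succeq\big(1-12u^3q_{t+1}^{-1/2}\big)S_{t+1}$.*

*Proof.* (a) A real Gaussian variable with standard deviation $s$ lies in $[-x,x]$ with probability at most $x/s$. On $B$, the bound $N_t\|\hat\theta_t-\theta^*\|^2\le u$ implies the first condition, and also $\|R_t\|\le C\sqrt u$. If $|z_t|_t>u$, Proposition 1 gives $\lambda_{\max}(K_t)\ge u^2/d$. The conditional probability of $\|R_t\|\le C\sqrt u$ is then $O(u^{-1/2})$.

For the third condition, write $\theta^*=\bar\theta_{t-1}-H^{-1}G(\bar\theta_{t-1})$. Given $\mathcal F_{t-1}$ and $H$, the variable $\sqrt{N_{t-1}}\langle p_t,\bar\theta_t-\theta^*\rangle$ is Gaussian with standard deviation at least $1/\|H\|$. So this condition fails on $B$ with probability at most $C/u$.

(b) Since $S_t\succeq I$,
$$\frac{\sqrt{q_t}}{u\sqrt{\lambda_{\min}(S_t)}}\le\sqrt{N_t}\,|\bar\theta_t-\theta^*|_t\le|z_t|_t+\sqrt{N_t}\,\|\hat\theta_t-\theta^*\|\le2u .$$

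(c) Write $q=q_{t+1}$. By (19),
$$\Delta:=v_t+z_t=\big(1-\sqrt{1-1/q}\big)v_t+q^{-1/2}z_{t+1}+\sqrt{N_t}(\hat\theta_{t+1}-\hat\theta_t).$$
We have $|v_t|_{t+1}\le1$, and the last term has Euclidean norm at most $2u$. By (b) at time $t+1$,
$$|\Delta|_{t+1}\le q^{-1}+uq^{-1/2}+4u^3q^{-1/2}\le6u^3q^{-1/2}.$$
Hence
$$z_tz_t^\top\succeq v_tv_t^\top-v_t\Delta^\top-\Delta v_t^\top\succeq v_tv_t^\top-12u^3q^{-1/2}S_{t+1}.$$
Adding $S_t$ proves (c). ∎

Let $\Psi$ be one of $\operatorname{Tr}$, $\det$, or the function $\Phi$ of Proposition 1. Each is increasing on positive definite matrices and homogeneous, of degree $1$, $d$ and $d(d+1)/2$ respectively. Put $\rho_{\Psi,t}=\Psi(S_t+z_tz_t^\top)/\Psi(S_t)$ and $\pi_t=\mathbb P(B\mid\mathcal F_t)$.

**Lemma 5.** *Suppose $\underline\kappa>0$ and $\limsup_tN_t\mathbb E[\|\hat\theta_t-\theta^*\|^2\mathbf 1_B]<\infty$. Then, almost surely on $B$, we have $\pi_t\to1$ and*
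$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\log\rho_{\Psi,t}\ge\underline\kappa\,\deg\Psi .$$

*Proof.* Fix $0<\kappa'<\underline\kappa$. For large $t$, $\log q_t\ge\sqrt{2\kappa'\log N_t}$, so
$$\sqrt{\log N_t}-\sqrt{\log N_{t-1}}\ge\frac{\log q_t}{2\sqrt{\log N_t}}\ge\sqrt{\kappa'/2}.$$
Summing and substituting back gives $\log q_t\ge\kappa't-O(1)$.

Apply Lemma 4(a) with $u=t^4$. By Markov's inequality and the Borel–Cantelli lemma, almost surely on $B$ every large $t$ is $t^4$-typical. Parts (b) and (c) then give
$$\lambda_{\min}(S_t)\ge e^{\kappa't-o(t)},\qquad S_t+z_tz_t^\top\succeq(1-o(1))S_{t+1}.$$
By monotonicity and homogeneity, the sum telescopes:
$$\sum_{t\le T}\log\rho_{\Psi,t}\ge\log\Psi(S_{T+1})-o(T)\ge\kappa'T\deg\Psi-o(T).$$
Let $\kappa'$ increase to $\underline\kappa$.

On the same event, the posterior covariance of $H$ tends to zero. So does that of $b=G(\hat\theta_t)-H\hat\theta_t$, because $\hat\theta_t$ is bounded and $\operatorname{Tr}K_t/N_t\le d(1+t^8)/N_t\to0$. Let $\mathcal E\in\mathcal F_\infty$ be the event that the posterior covariance of $\vartheta$ tends to zero. By martingale convergence, $\vartheta=\mathbb E[\vartheta\mid\mathcal F_\infty]$ on $\mathcal E$. Up to a null set, $B$ therefore equals $\mathcal E\cap\{\mathbb E[\vartheta\mid\mathcal F_\infty]\in B\}$, which belongs to $\mathcal F_\infty$. Lévy's zero–one law gives $\pi_t\to\mathbf 1_B$. ∎

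*Proof of Theorem 2.* The squared error in the original coordinates, multiplied by $N_t$, equals $R_t^\top W(H)R_t$. Here $W(H)$ is positive definite and has the same eigenvalues as the original $V$. For $W\succ0$, define
$$\mathcal L(W)=\begin{cases}e^{d\underline\kappa}\operatorname{Tr}W&\text{in case (i)},\\ e^{\underline\kappa}\big(\operatorname{Tr}W-\lambda_{\min}(W)\big)+e^{d\underline\kappa}\lambda_{\min}(W)&\text{in case (ii)},\end{cases}$$
with $\mathcal L(W)=\infty$ if $\underline\kappa=\infty$.

Suppose the claim fails on a set of positive measure. Approximate $W(H)$ from below by rational matrices, and use countable subadditivity. We obtain a fixed $W\succ0$, a finite $\Lambda'<\mathcal L(W)$, a time $t'$, and a set $B$ as above with $\mathbb P(B)>0$, such that
$$\mathbb E_\vartheta[R_t^\top WR_t]\le\Lambda'\qquad(\vartheta\in B,\ t\ge t').$$
Proposition 2, applied conditionally on $\mathcal F_t$, gives
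$$\mathbb E\big[\psi(\pi_t)\operatorname{Tr}(WK_t)\big]\le\Lambda'\,\mathbb P(B)\qquad(t\ge t').\tag{20}$$
By Proposition 1, $\operatorname{Tr}(WK_t)=\rho_{\det,t}\operatorname{Tr}W$ in case (i). In case (ii), splitting $\lambda_{\min}(W)I$ off $W$ gives
$$\operatorname{Tr}(WK_t)\ge\rho_{\operatorname{Tr},t}\big(\operatorname{Tr}W-\lambda_{\min}(W)\big)+\rho_{\det,t}\,\lambda_{\min}(W).$$

Suppose $\underline\kappa>0$. Lemma 5 and the arithmetic–geometric mean inequality show that, almost surely on $B$,
$$\liminf_T\frac1T\sum_{t'\le t\le T}\psi(\pi_t)\operatorname{Tr}(WK_t)\ge\mathcal L(W).$$
Average (20) over $t$ and apply Fatou's lemma. This gives $\mathcal L(W)\le\Lambda'$, a contradiction.

If $\underline\kappa=0$, condition on $\mathcal F_t\vee\sigma(H)$ instead. The conditional covariance of $R_t$ is then $I$. That of $b$ is $I/N_t$, so the conditional probability of $B$ again tends to $\mathbf 1_B$. The same argument gives $\operatorname{Tr}W\le\Lambda'$, again a contradiction. ∎

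Corollary 1 follows at once from Theorems 1 and 2.

### A.4. Proofs for Section 4.2

*Proof of Theorem 3.* As $\Sigma$ is known, we may change variables as in Section A.3 and assume $\Sigma=I$.

(i) In (2), replace $\bar A_t$ by the symmetric matrix with entries
$$\frac{\lambda_j(\bar A_t)_{ij}+\lambda_i(\bar A_t)_{ji}}{\lambda_i+\lambda_j}.$$
This operation is linear and uniformly bounded, and it fixes $H$. So (17) holds with $\Xi$ replaced by its image $\Xi'$.

The entries $\Xi_{ij}$ are uncorrelated, with variances $1/\lambda_j$. Hence the entries within a column of $\Xi'$ are uncorrelated. Their variances are $1/\lambda_j$ on the diagonal and $1/(\lambda_i+\lambda_j)$ off it. By Step 5 and (18), with $a=e^\kappa$, the guarantee (4) holds for the diagonal matrix defined by
$$\Gamma_t\mathbf e_\ell=a^d\mathbf e_\ell,\qquad\Gamma_t\mathbf e_{\ell+i}=\frac{a^d+a^i}{1+a^i}\,\mathbf e_{\ell+i}\quad(1\le i<d).$$
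Its determinant is
$$a^d\prod_{i=1}^{d-1}a^i\,\frac{1+a^{d-i}}{1+a^i}=a^{d(d+1)/2}.$$

(ii) Suppose $\det\Gamma_t\le e^{\kappa'd(d+1)/2}$ for large $t$, with $\kappa'<\kappa$. Choose $\Lambda'$ strictly between $d$ and $de^{(\kappa-\kappa')(d+1)/2}$. By (4), there are a time $t'$ and a set $B$ of positive measure, with $\|H\|$ and $\|H^{-1}\|$ bounded, on which $\mathbb E_\vartheta[R_t^\top\Gamma_t^{-1}R_t]\le\Lambda'$ for $t\ge t'$. So (20) holds with $\Gamma_t^{-1}$ in place of $W$. Since $(\Gamma_t)$ is bounded, Lemma 5 applies when $\kappa>0$. By Proposition 1,
$$\operatorname{Tr}(\Gamma_t^{-1}K_t)\ge d\Big(\frac{\det K_t}{\det\Gamma_t}\Big)^{1/d}\ge d\,\rho_{\Phi,t}^{1/d}\,e^{-\kappa'(d+1)/2}.$$
Averaging as before gives $de^{(\kappa-\kappa')(d+1)/2}\le\Lambda'$, a contradiction. For $\kappa=0$, condition also on $H$, as in the proof of Theorem 2. ∎

### A.5. Proofs for Section 4.3

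*Proof of Theorem 4(i).* Since $L_{k+1}/L_k\to1$, the number of epochs per stage tends to infinity. By (5), almost surely all epochs are eventually quiet. Fix such a realization, and consider routines begun after all epochs have become late and quiet. There are such routines, because each mark either starts a routine or falls inside one, and routines have finite length.

By (8) and Lemma 1, a marked round that passes its test ends at an epoch $j$ with
$$\|A_j-H\|\le M_j^{-1/5}\quad\text{and}\quad c_j\text{ accurate}.\tag{21}$$
A restart also ends in state (21), and a failed test triggers a restart. So this state is reached.

We show by induction that no later test fails. If $c_{k-1}$ is accurate, it lies within $M_{k+d}^{-0.45}$ of $\theta^*$. The next chord epoch or marked round therefore passes its test, and a round ends in state (21). A chord epoch $k$ uses a matrix computed at an epoch $j$ no earlier than the mark of the previous stage. Thus $L_j\ge L_k/1.21$, and
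$$\|A_k-H\|\le M_k^{-1/7},\qquad\|x_k-\theta^*\|\le M_k^{-0.45}.\tag{22}$$
As $1/7+0.45>1/2$, (7) shows that $c_k$ is accurate. This completes the induction. Almost surely, then, there are finitely many restarts, and (22) holds at all but finitely many chord epochs.

The probability of a mark in $[k-d-1,k]$ tends to zero. So, with probability tending to one, $k-1$ and $k$ are both chord epochs satisfying (22). For $t$ in epoch $k$, identity (6) and the linearization in Step 2 of the proof of Theorem 1 give
$$\sqrt{N_t}(\hat\theta_t-\theta^*)=-H^{-1}\bar\zeta+o_{\mathbb P}(1).$$
Here $\bar\zeta$ is a normalized sum of $N'\sim N_t$ independent copies of $g(\theta^*)$. The central limit theorem concludes the proof. ∎

*Proof of Theorem 4(ii).* Choose $\eta\in(0,1)$ with $\eta_t\ge\eta$ for large $t$. Then $\log q_{t+j}\ge\eta(1-\eta)^{-j}\log N_t$. Fix $j$ such that $q_{t+j}\ge N_t^2$ for all large $t$.

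Suppose that tightness holds on a set $B$ of positive measure. We may assume that $\|H\|$ and $\|H^{-1}\|$ are bounded on $B$, and we use the setting of Section A.3. By dominated convergence,
$$\sup_t\mathbb P\big(B,\ N_t\|\hat\theta_t-\theta^*\|^2>u\big)\to0\qquad(u\to\infty).$$
By Lemma 4(a), there is a fixed $u$ such that, for every $t$, the times $t,\dots,t+j$ are all $u$-typical with positive probability.

On that event, $z_sz_s^\top\preceq u^2S_s$. For large $t$, Lemma 4(c) then gives $S_{s+1}\preceq2(1+u^2)S_s$ for $t\le s<t+j$. Since $\Theta$ is bounded, $\|S_t\|\le CN_t$. With Lemma 4(b),
$$N_t^2\le q_{t+j}\le4u^4\lambda_{\min}(S_{t+j})\le4u^4\,2^j(1+u^2)^j\,CN_t .$$
This is false for large $t$. ∎

## Appendix B. Technical propositions

Let $S\succ0$ and $z\in\mathbb R^d$. Let $E$ be a random element of $\mathbb H$ with density proportional to $\exp(-\frac12\operatorname{Tr}(ESE^\top))$, and put $K(S,z)=I+\operatorname{Cov}(Ez)$. Let $\Phi(S)$ be the determinant of the quadratic form $E\mapsto\operatorname{Tr}(ESE)$ on symmetric matrices. Write $\rho_\Psi=\Psi(S+zz^\top)/\Psi(S)$, so that $\rho_{\det}=1+z^\top S^{-1}z$.

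**Proposition 1.** *If $\mathbb H$ is the space of all matrices, then $K=\rho_{\det}I$. If $\mathbb H$ is the space of symmetric matrices, then*
$$K\succeq\rho_{\operatorname{Tr}}I,\qquad\rho_{\det}+(d-1)\rho_{\operatorname{Tr}}\le\operatorname{Tr}K\le d\rho_{\det},\qquad\det K=\rho_\Phi .$$

*Proof.* In the first case, the rows of $E$ are independent with covariance $S^{-1}$, which gives the claim.

In the symmetric case, for a unit vector $p$,
$$\operatorname{Var}(p^\top Ez)=\sup_{0\ne E'\in\mathbb H}\frac{(p^\top E'z)^2}{\operatorname{Tr}(E'SE')}.$$
Take for $E'$ a symmetric orthogonal matrix with $E'z=\|z\|p$, that is, a reflection or the identity. The ratio equals $\|z\|^2/\operatorname{Tr}S=\rho_{\operatorname{Tr}}-1$, which proves the first bound.

Next, rotate so that $S=\operatorname{diag}(s_i)$. The entries $E_{ij}$, $i\le j$, are independent, with variance $1/s_i$ on the diagonal and $1/(s_i+s_j)$ off it. So
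$$\operatorname{Tr}K=d+\sum_jz_j^2\Big(\frac1{s_j}+\sum_{i\ne j}\frac1{s_i+s_j}\Big).$$
The bounds on the trace follow from $s_j\le s_i+s_j\le\operatorname{Tr}S$.

Finally, let $P$ be the precision operator of $E$, and let $U$ be the map $E\mapsto Ez$. Then
$$\det K=\det(I+UP^{-1}U^*)=\frac{\det(P+U^*U)}{\det P}.$$
The quadratic form of $P+U^*U$ is $E\mapsto\operatorname{Tr}(E(S+zz^\top)E)$, so this ratio is $\rho_\Phi$. ∎

**Proposition 2.** *Let $R$ be a Gaussian vector with covariance $K$ and any mean. Let $W\succeq0$, and let $B$ be an event of probability $\pi$. Then*
$$\mathbb E[R^\top WR\,\mathbf 1_B]\ge\psi(\pi)\operatorname{Tr}(WK),\qquad\psi(\pi):=\int_0^\infty\big(\pi-\mathbb P(Z^2\le x)\big)_+\,dx,$$
*where $Z$ is a real standard normal variable. Moreover, $\psi(\pi)\to1$ as $\pi\to1$.*

*Proof.* Let $X$ be a coordinate of $W^{1/2}R$, with variance $s^2>0$. A symmetric interval has the largest Gaussian probability when the mean is zero. Hence $\mathbb P(B,\ X^2>s^2x)\ge\pi-\mathbb P(Z^2\le x)$. Integrate the positive part over $x$, and sum over the coordinates. The limit follows by monotone convergence. ∎

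**Proposition 3** (Fuk–Nagaev inequality [10]). *Let $X_1,\dots,X_m$ be independent centered vectors in $\mathbb R^d$ with $\mathbb E\|X_i\|^4\le\sigma^4$. There is a constant $C$, depending only on $d$ and $\sigma$, such that for all $u>0$,*
$$\mathbb P\big(\|X_1+\dots+X_m\|>u\big)\le Cmu^{-4}+C\exp\big(-u^2/(Cm)\big).$$

This is the scalar inequality with fourth moments, applied to each coordinate and each sign.
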